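\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\bw{{\bf w}}
\def\bv{{\bf v}}
\def\bX{{\bf X}}
\def\bS{{\bf S}}
\def\bg{{\bf g}}
\def\bG{{\bf G}}
\def\bF{{\bf F}}
\def\bI{{\bf I}}
\def\btheta{{\boldsymbol\theta}}
\def\bpi{{\boldsymbol\pi}}
\def\balpha{{\boldsymbol\alpha}}
\def\bbeta{{\boldsymbol\beta}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Fisher Kernels for Truncated Scanpath Models: Sharp Information Bounds and Near-Bayes Reader Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study Fisher scores of eye movements under a model of reading in which each saccade is confined to the stretch of text that its type allows. Makowski et al.\ computed the score after removing this truncation, which they regarded as a source of unsteadiness. We compute it with truncation and prove that, on every interval, the covariance of the score of an observation is at most $\psi'(k)/(k\psi'(k)-1)$ times its untruncated value. This factor is optimal for every gamma shape $k$ and is below $2.56$ for $k\ge1$. We then extend the score to features of degree $r$. A degree of order $\log(1/\varepsilon)$ is sufficient, and in general necessary, for one linear classifier to identify readers within $\varepsilon$ of the Bayes error on all texts.

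\keywords{Fisher kernel, truncated gamma distribution, reader identification}
\end{abstract}

\section{Introduction}
A reader's gaze alternates between fixations and short jumps, the saccades. A saccade may stay within a word, advance to the next word, skip ahead, or return to earlier text~\cite{rayner}. The lengths of saccades and the durations of fixations differ enough between people to serve as a biometric trait~\cite{holland,landwehr}.

Landwehr et al.~\cite{landwehr} describe both quantities by gamma distributions. A saccade to the next word has to land on that word, so they truncate the distribution of its amplitude to an interval, and likewise for the other saccade types. Makowski et al.~\cite{makowski} add lexical features and turn the model into a Fisher kernel. Their main result, Proposition~1, gives the gradient of the log-likelihood. It covers only the model without truncation, which they adopt to avoid ``unsteadiness of the Fisher scores.'' It also leaves open how much of a reader's identity the gradient retains.

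We strengthen this result in both respects. Theorem~\ref{thm:main} gives the gradient for arbitrary truncation intervals, and contains their proposition as a special case. It bounds the covariance of the score with the best possible constant, and it bounds exponential moments. Neither bound depends on the position, width, or probability of the intervals. Theorem~\ref{thm:bayes} uses this uniformity to show that a kernel of degree $r$ approaches the Bayes error geometrically in $r$, and shows that faster than geometric convergence is impossible. Theorem~\ref{thm:mean} compares readers who encounter the same words. Without truncation, their mean scores always differ. With truncation, they can agree at any prescribed degree.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:model} describes the models and Section~\ref{sec:kernel} their kernels. Section~\ref{sec:study} analyzes identification, and Section~\ref{sec:conclusions} concludes. All proofs are in the appendix.

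\section{Related Work}\label{sec:related}
Truncated amplitudes occur in the parametric model of~\cite{landwehr} and in its semiparametric extension~\cite{abdelwahab}. The work closest to ours is~\cite{makowski} and its sequel on scene viewing~\cite{viewer}. Both derive scores from untruncated gamma distributions and evaluate them experimentally. Neural models for identification~\cite{deep} and scanpath generation~\cite{eyettention} have also been assessed by experiment. We know of no error bound for these representations.

Fisher kernels are due to Jaakkola and Haussler~\cite{jaakkola}. Tsuda et al.~\cite{tsuda} give conditions under which the resulting posterior model contains the truth, and study its asymptotic error. Smith and Gales~\cite{smith} consider more general score spaces. Our features of degree $r$ adapt the polynomial approximate sufficient statistics of Huggins et al.~\cite{huggins}, who obtain geometric rates for fixed generalized linear models. Here, the normalizer changes with every interval, and the task is to find one rate for all intervals. We do so by excluding complex zeros of the normalizer, an idea familiar from work on partition functions~\cite{barvinok}.

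A truncated exponential family is again an exponential family with the same sufficient statistics~\cite{tukey,ketema}, so the gradient itself is a routine calculation. Bayarri and DeGroot~\cite{bayarri} and Iyengar et al.~\cite{iyengar} study when selection raises or lowers Fisher information. General guarantees for learning truncated exponential families assume that the truncation set has probability bounded from below~\cite{lee}. To our knowledge, the optimal comparison of the full information matrices of truncated and untruncated gamma distributions is new.

Our proof draws on log-concavity. Truncation to an interval is known to reduce the variance of a log-concave law~\cite{chen}. The logarithm of a univariate log-concave density has variance at most one, by a theorem of Nguyen and of Wang; see~\cite{nguyen,fmw}. Bolley et al.~\cite{bgg} refine this inequality, and Fradelizi et al.~\cite{fmw} deduce exponential moments from it by tilting. We use both ideas. For large shapes, the two variance bounds taken separately give a factor near $3$. The optimal factor, near $2$, requires an inequality that couples them.

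\section{Problem Setting}\label{sec:setting}
A scanpath $\bS=((q_1,d_1),\dots,(q_T,d_T))$ lists the positions and durations of fixations on a text $\bX$, starting from a given position $q_0$. Saccade $t$ has amplitude $a_t=q_t-q_{t-1}$ and an observed type $u_t$. Positions and word boundaries are real numbers. A text has finitely many words, each with a vector of lexical features in $\R^M$. Recording stops after at most $T_{\max}$ fixations, by a rule that depends only on the text and the positions so far. Several lines, each with its own starting position, can be treated as one scanpath.

The reader $y$ is drawn from a prior $p(y)>0$ on a finite set, independently of the text. A classifier has to infer $y$ from $(\bS,\bX)$. We write $\err$ for its error probability and $\err^*$ for that of the Bayes classifier.

\section{Generative Models of Scanpaths}\label{sec:model}
We recall the model of~\cite{makowski} in a notation that treats amplitudes and durations alike, and then add truncation.

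\subsection{The Model of Makowski et al., 2018}
Each saccade has type $u\in\{1,\dots,5\}$ with probability $\pi_u>0$. The types are backward refixation, forward refixation, next word, skip, and regression, in this order. Let $K_u$ count the saccades of type $u$.

We list the measurements $|a_1|,d_1,\dots,|a_T|,d_T$ as \emph{observations} $x_1,\dots,x_n$, where $n\le N=2T_{\max}$. The \emph{channel} $c_i$ of observation $i$ records the saccade type and whether $x_i$ is an amplitude or a duration. Each of the ten channels has weights $\balpha_c,\bbeta_c\in\R^M$, and $\btheta$ collects these weights and $\bpi$. Given the past, $x_i$ is gamma distributed with shape and scale
\[
k_i=\exp(\balpha_{c_i}^\top\bw_i),\qquad s_i=\exp(\bbeta_{c_i}^\top\bw_i).
\]
Here, $\bw_i$ describes the word from which the saccade starts if $x_i$ is an amplitude, and the fixated word if $x_i$ is a duration.

\subsection{Generative Model with Lexical Features and Truncation}\label{sec:trunc}
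A \emph{window} is an interval $J\subseteq(0,\infty)$ of positive, possibly infinite, length. The truncated gamma density is
\[
\mathcal G_J(x|k,s)=\frac{x^{k-1}e^{-x/s}}{\int_J t^{k-1}e^{-t/s}\,dt},\qquad x\in J.
\]
We give each observation a window $J_i$. It may depend in any measurable way on the text, the past, and the channel, but not on $\btheta$. The likelihood becomes
\begin{equation}\label{eq:lik}
p(\bS|\bX,\btheta)=\prod_{u=1}^5\pi_u^{K_u}\prod_{i=1}^n\mathcal G_{J_i}(x_i|k_i,s_i).
\end{equation}
The truncation of~\cite{landwehr} takes $J_i$ to be the set of amplitudes that agree with the saccade type, and leaves durations untruncated. We pad lines with blank words so that every type is available. The model of~\cite{makowski} has $J_i=(0,\infty)$ throughout.

\section{Discriminative Classification with Fisher Kernels}\label{sec:kernel}

\subsection{Fisher Kernel Function}
\begin{definition}[Fisher kernel of the truncated model]
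Fix a reference parameter $\btheta^*$, such as an estimate from pooled data, and a positive definite matrix $\bI$, such as a regularized empirical Fisher information. The score of $(\bS,\bX)$ is $\bg=\nabla_{\btheta}\ln p(\bS|\bX,\btheta)$ at $\btheta^*$. Two scanpaths with scores $\bg,\bg'$ have kernel value $\bg^\top\bI^{-1}\bg'$.
\end{definition}

Consider one observation $x$ with shape $k$, scale $s$, and window $J$. Let $t_-<t_+$ be the endpoints of $J/s$ and $Z=\int_{t_-}^{t_+}t^{k-1}e^{-t}dt$. Define $\bG=(G_1,G_2)^\top$ by
\begin{equation}\label{eq:G}
G_1=k\Big(\ln\frac xs-\frac{\partial\ln Z}{\partial k}\Big),\qquad
G_2=\frac xs-k-\frac{t_-^ke^{-t_-}-t_+^ke^{-t_+}}{Z},
\end{equation}
where $t^ke^{-t}=0$ at $t=\infty$. Let $\bF(k,s,J)=\E[\bG\bG^\top]$ under $\mathcal G_J(\cdot|k,s)$. With the digamma function $\psi$, the value of this matrix for $J=(0,\infty)$ is
\[
\bF_0(k)=\begin{pmatrix}k^2\psi'(k)&\ k\\ k&\ k\end{pmatrix},
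\qquad\text{and we put}\qquad
\kappa(k)=\frac{\psi'(k)}{k\psi'(k)-1}.
\]

\begin{theorem}[Gradient and information of the truncated model]\label{thm:main}
In the model of Section~\ref{sec:trunc}, the following statements hold.
\begin{enumerate}
\item[(i)] The gradient of $\ln p(\bS|\bX,\btheta)$ has entry $K_u/\pi_u$ for $\pi_u$. Its block for $(\balpha_c,\bbeta_c)$ is
\[
\bg_c=\sum_{i:c_i=c}\bG_i\otimes\bw_i,
\]
where $\bG_i$ is Equation~\ref{eq:G} at $(x_i,k_i,s_i,J_i)$. Under $p(\cdot|\bX,\btheta)$, the blocks $\bg_c$ are centered and mutually uncorrelated, with covariances
\[
\E\sum_{i:c_i=c}\bF(k_i,s_i,J_i)\otimes\bw_i\bw_i^\top.
\]
\item[(ii)] For all $k,s>0$ and every window $J$,
\[
\tr\big(\bF_0(k)^{-1}\bF(k,s,J)\big)\le\kappa(k),
\quad\text{and hence}\quad
\bF(k,s,J)\preceq\kappa(k)\,\bF_0(k).
\]
For each $k$ and $s$, neither inequality holds for all windows with a smaller constant. The function $\kappa$ is decreasing, tends to $2$, and has $\kappa(1)=\pi^2/(\pi^2-6)<2.56$.
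\item[(iii)] Let $\phi(t)=-t-\ln(1-t)$. For all $k,s>0$, every window, and all $t<1$,
\[
\ln\E e^{tG_2}\le\max(k,1)\,\phi(t),\qquad \ln\E e^{t(G_2-G_1)}\le\phi(t).
\]
\end{enumerate}
\end{theorem}

For $J=(0,\infty)$ we have $Z=\Gamma(k)$, so $G_1=k(\ln x-\psi(k)-\ln s)$ and $G_2=x/s-k$. Up to notation, the gradient in (i) is then Proposition~1 of~\cite{makowski}.

The trace in (ii) is the mean squared length of $\bG$ in the untruncated Fisher metric. It equals $2$ without truncation, so for $k\ge1$ no window raises it by more than $28\%$. By contrast, the untruncated formula gives $x/s-k\ge L/s-k$ on the window $(L,\infty)$, which is unbounded in $L$. The truncated score is also smooth in $\btheta$ and in finite positive window endpoints. Both scores can jump when a fixation crosses a word boundary, because the saccade type and the lexical features change there.

The theorem also limits how much a choice of text layout can increase the evidence that one amplitude provides about the reader.

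\begin{corollary}[Divergence under truncation]\label{cor:kl}
If $k,k'\ge k_0>0$ and $s,s'>0$, then every window $J$ satisfies
\[
\KL\big(\mathcal G_J(\cdot|k,s)\,\|\,\mathcal G_J(\cdot|k',s')\big)\le
\kappa(k_0)\KL\big(\mathcal G_{(0,\infty)}(\cdot|k,s)\,\|\,\mathcal G_{(0,\infty)}(\cdot|k',s')\big).
\]
The constant $\kappa(k_0)$ is optimal.
\end{corollary}

\subsection{Kernels of Higher Degree}
Fix $D>0$. A reader is \emph{within $D$} of $\btheta^*$ if $|(\balpha_c-\balpha_c^*)^\top\bw|\le D$ and $|(\bbeta_c-\bbeta_c^*)^\top\bw|\le D$ for all channels $c$ and all feature vectors $\bw$ that can occur. Stars mark quantities computed at $\btheta^*$. For such readers, observation $i$ contributes to the log-likelihood ratio a value of
\[
\ell_i(\xi,\eta)=\ln\frac{\mathcal G_{J_i}(x_i|k_i^*e^\xi,s_i^*e^\eta)}{\mathcal G_{J_i}(x_i|k_i^*,s_i^*)},\qquad(\xi,\eta)\in[-D,D]^2.
\]
The score keeps the gradient of $\ell_i$ at the origin. We now keep a polynomial approximation.

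\begin{definition}[Features of degree $r$]
For $r\ge1$, let $P_i(\xi,\eta)=\sum_{j,l=0}^rb_{i,jl}\,\xi^j\eta^l$ interpolate $\ell_i$ on the grid $\{D\cos(j\pi/r):0\le j\le r\}^2$. The vector $\Phi_r(\bS,\bX)$ consists of the score $\bg$ and the tensors
\[
\Phi_{c,jl}=\sum_{i:c_i=c}b_{i,jl}\,\bw_i^{\otimes(j+l)}\qquad\text{for all $c$ and $0\le j,l\le r$.}
\]
\end{definition}
The corresponding kernel is
\[
\bg^\top\bI^{-1}\bg'+\sum_{i,i':\,c_i=c'_{i'}}\ \sum_{j,l=0}^rb_{i,jl}\,b'_{i',jl}\,(\bw_i^\top\bw'_{i'})^{j+l}.
\]
Given the coefficients, the added term takes $O(N^2(M+r^2))$ operations. Like the score, $\Phi_r$ is additive over lines. Averaging linear decision values over lines, as in~\cite{makowski}, therefore gives a linear rule for the whole text.

\section{Theoretical Study of Reader Identification}\label{sec:study}

\subsection{Comparison with the Bayes Classifier}
A \emph{linear classifier} returns a reader who maximizes an affine function $f_y$ of $\Phi_r$, with ties broken in a fixed order. Its coefficients do not depend on the text.

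\begin{theorem}[Identification error]\label{thm:bayes}
\begin{enumerate}
\item[(i)] Let each reader $y$ follow Equation~\ref{eq:lik} with a parameter $\btheta_y$ within $D$ of $\btheta^*$. Let $\bar k\ge1$ bound all possible values of $e^Dk_i^*$. There is a constant $C$, depending only on $D$ and $\bar k$, with the following property. Whenever
\[
\varepsilon_r=C\ln(r+2)\Big(1+\frac1{5D\sqrt{\bar k}}\Big)^{-r}<1,
\]
one linear classifier on $\Phi_r$ satisfies, for every distribution of texts and every choice of windows,
\[
\err\le e^{N\varepsilon_r}(\err^*)^{1-\varepsilon_r}\qquad\text{and}\qquad\err\le\err^*+5N\varepsilon_r.
\]
\item[(ii)] Let $M=N=2$ and $D>0$. There are a reference $\btheta^*$, two equally likely readers within $D$ of it, a family of texts for which $\bar k=e^D$ is admissible, and a constant $C'$ with the following property. For all large $r$, every linear classifier on $\Phi_r$ has $\err\ge\err^*+e^{-C'r}$ on some text of the family.
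\end{enumerate}
\end{theorem}

For fixed $D$ and $\bar k$, degree $O(\log(N/\varepsilon))$ thus gives excess error at most $\varepsilon$, and the order in $\varepsilon$ is optimal. The bound involves neither the number of readers nor the number of lexical features. It also preserves error exponents: if $\err^*\le e^{-NE}$, then $\err\le e^{-N(E-\varepsilon_r(1+E))}$.

\subsection{What the Mean Score Determines}
On many independent lines, an averaged decision value converges to a function of the mean features. To study these means, we consider one channel. We draw the \emph{context} $(\bw,J)$ of an observation from a finitely supported distribution $\nu$ that is the same for all readers. This applies, for instance, to durations when readers differ only in their duration parameters.

\begin{theorem}[Mean features]\label{thm:mean}
Let $\btheta^*$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose that all windows are $(0,\infty)$ and that the feature vectors in the support of $\nu$ span $\R^M$. Then $(\balpha,\bbeta)\mapsto\E_{\nu,\balpha,\bbeta}[\bG^*\otimes\bw]$ is injective on $\R^{2M}$.
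\item[(ii)] Let $M=2$ and $D>0$. There are two readers within $D$ of $\btheta^*$ such that, for every $r$, some $\nu$ with bounded windows gives them the same mean of $\Phi_r$, although their laws differ in every context.
\end{enumerate}
In case (ii), there is a distribution of lines with the following property for equal priors. As the number of independent lines grows, $\err^*$ decays exponentially, while averaging any fixed affine decision function of $\Phi_r$ gives $\err\to1/2$.
\end{theorem}

Part (i) is global: the reader may be arbitrarily far from $\btheta^*$. Part (ii) is consistent with Theorem~\ref{thm:bayes}, which forces the Bayes error exponent in any such example to be $O(\varepsilon_r)$.

\section{Conclusions}\label{sec:conclusions}
We extended the Fisher score of~\cite{makowski} to truncated saccade amplitudes and found the exact factor by which truncation can enlarge its covariance. The accompanying moment bounds lead to linear classifiers that approach the Bayes error on all texts at once, with a degree of optimal order.

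These results concern the model, and we report no experiments. The classifier in Theorem~\ref{thm:bayes} is built from the true reader parameters. It shows what the kernel can represent, and does not bound the training data that an SVM needs. The negative results use constructed texts and need not describe natural ones.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:kl}}
The trapezoidal rule and convexity, applied to $\psi'(k)=\sum_{j\ge0}(k+j)^{-2}$, give
\begin{equation}\label{eq:trigamma}
\psi'(k)>\frac1k+\frac1{2k^2}.
\end{equation}
Hence $v=k^2\psi'(k)-k$ exceeds $1/2$. Note that $\kappa(k)=1/k+1/v$.

\begin{lemma}\label{lem:var}
Let $X$ have density $p(x)\propto x^{k-1}e^{-x}$ on a window. Put $V=X-k\ln X$, $\sigma^2=\Var X$, and $\omega=\Var V$. Then
\[
\sigma^2\le\max(k,1),\qquad\omega\le1,\qquad\frac{\sigma^2}k+\frac\omega v\le\frac1k+\frac1v.
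\]
\end{lemma}

\begin{proof}
By dominated convergence, it suffices to treat windows $[t_-,t_+]$ with $0<t_-<t_+<\infty$. Put $m=\E X$, $A=t_-p(t_-)$, and $B=t_+p(t_+)$. Since $(xp)'=(k-x)p$, integration by parts gives, for smooth $f$,
\begin{equation}\label{eq:stein}
\E[(X-k)f(X)]=\E[Xf'(X)]+Af(t_-)-Bf(t_+).
\end{equation}
The choices $f=1$, $f=x-m$, and $f=1/x$ yield in turn
\begin{align}
m-k&=A-B,\label{eq:m}\\
k-\sigma^2&=A(m-t_--1)+B(t_+-m+1),\label{eq:sigma}\\
(k-1)\E[1/X]&=1-A/t_-+B/t_+\le1-(A-B)/m=k/m.\label{eq:inv}
\end{align}

\emph{Step 1: the variance of $V$.} Let $Q=\E[(X-k)^2/X]$. We show that
\begin{equation}\label{eq:bgg}
1-\omega\ge\frac1{1+Q}.
\end{equation}
This is the inequality of~\cite{bgg} for the log-concave variable $\ln X$. We give a proof that accounts for the boundary. Define
\[
\tau(x)=\frac1{xp(x)}\int_x^{t_+}(V(t)-\E V)\,p(t)\,dt,\qquad\dot\tau(x)=x\tau'(x).
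\]
Then $\tau(t_\pm)=0$, $(xp\tau)'=-(V-\E V)p$, and $V-\E V=(x-k)\tau-\dot\tau$. Integration by parts and Equation~\ref{eq:stein} give
\[
\omega=-\int(xp\tau)'\,V\,dx=\E[(X-k)\tau]=\E\dot\tau.
\]
Equation~\ref{eq:stein} with $f=(x-k)\tau^2$ gives $\E[(X-k)^2\tau^2]=\E[X\tau^2]+2\E[(X-k)\tau\dot\tau]$. Therefore, by two applications of the Cauchy--Schwarz inequality,
\[
\omega=\E\big[((X-k)\tau-\dot\tau)^2\big]=\E[\dot\tau^2]+\E[X\tau^2]\ge\omega^2+\omega^2/Q.
\]
This proves Equation~\ref{eq:bgg}, and in particular $\omega\le1$. For $k>1$, let the window increase to $(0,\infty)$. Then $\omega\to v$ and $Q\to k/(k-1)$, so
\begin{equation}\label{eq:v}
v\le\frac k{2k-1}\qquad(k>1).
\end{equation}

\emph{Step 2: the variance of $X$.} If $\sigma\le1$, all claims now follow. This covers every $k\le1$. Indeed, in that case $p(x+t)\le e^{-t}p(x)$ for $x$ in the window and $t\ge0$, so the hazard rate is at least one. Inverting the cumulative hazard expresses $X$ as a $1$-Lipschitz function of a standard exponential variable, whence $\sigma\le1$.

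Assume from now on that $\sigma>1$, and thus $k>1$. Each of the nonnegative variables $Y=X-t_-$ and $Y=t_+-X$ has a log-concave density, and hence a log-concave survival function $H$ with $H(0)=1$. Integrating $H(t+t')\le H(t)H(t')$ over $t,t'\ge0$ gives $\E Y^2\le2(\E Y)^2$. So both $m-t_-$ and $t_+-m$ are at least $\sigma$, and Equation~\ref{eq:sigma} gives
\begin{equation}\label{eq:AB}
k-\sigma^2\ge A(\sigma-1)+B(\sigma+1)\ge0.
\end{equation}

\emph{Step 3: coupling the variances.} Put $b=k^2/(k-1)$ and $R=(m-k)(1-b/m)$. By Equation~\ref{eq:inv},
\begin{equation}\label{eq:Q}
Q=m-2k+k^2\E[1/X]\le m-2k+\frac{kb}m=\frac k{k-1}+R.
\end{equation}
We claim that $(\sigma^2-1)R\le2(k-\sigma^2)$.

If $m\ge k$, then $A\ge m-k$ by Equation~\ref{eq:m}. Equation~\ref{eq:AB} gives $(m-k)(\sigma-1)\le k-\sigma^2\le k$, so $(m-k)\sigma\le m$. Hence $1-b/m\le1-k/m\le1/\sigma$, and
\[
(\sigma^2-1)R\le\frac{\sigma+1}\sigma(m-k)(\sigma-1)\le2(k-\sigma^2).
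\]
If $m<k$, then $B\ge k-m$. Equation~\ref{eq:AB} gives $(k-m)(\sigma+1)\le k-\sigma^2\le k$, so $k/m\le1+1/\sigma$ and $b/m\le(1+\frac1{k-1})(1+\frac1\sigma)$. Using $\sigma^2\le k$, we obtain
\[
(\sigma-1)\Big(\frac bm-1\Big)\le\frac{\sigma-1}\sigma+\frac{\sigma^2-1}{\sigma(k-1)}\le1.
\]
Thus $(\sigma^2-1)R\le(k-m)(\sigma+1)\le k-\sigma^2$, which completes the proof of the claim.

The claim, Equation~\ref{eq:Q}, and $2<(2k-1)/(k-1)$ give
\[
(\sigma^2-1)(1+Q)\le\frac{2k-1}{k-1}(\sigma^2-1)+2(k-\sigma^2)\le2k-1.
\]
By Equations~\ref{eq:bgg} and~\ref{eq:v}, $1-\omega\ge(\sigma^2-1)/(2k-1)\ge v(\sigma^2-1)/k$. This is the third inequality of the lemma.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
(i) Differentiating $\ln\mathcal G_J$ with respect to $\ln k$ and $\ln s$ gives $k(\ln X-\E\ln X)$ and $X-\E X$, where $X=x/s$. We have $\E\ln X=\partial_k\ln Z$, and $\E X$ is given by Equation~\ref{eq:m}, which extends to all windows by taking limits. These derivatives are therefore $G_1$ and $G_2$. The chain rule, applied to Equation~\ref{eq:lik}, gives the gradient. Given the past and the channel, $\bG_i$ is centered with covariance $\bF(k_i,s_i,J_i)$. On a fixed text, these covariances are bounded by Lemma~\ref{lem:var}. The summands are thus square-integrable martingale differences, and all cross terms have mean zero.

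(ii) We have $G_2-G_1=V-\E V$. In the basis $(G_2,G_2-G_1)$, the matrix $\bF_0(k)$ becomes $\mathrm{diag}(k,v)$. The trace does not depend on the basis, so it equals $\sigma^2/k+\omega/v$, and Lemma~\ref{lem:var} applies. The matrix inequality follows because $\bF_0^{-1/2}\bF\bF_0^{-1/2}$ is positive semidefinite.

For optimality, take $J=(sL,\infty)$ with $L\to\infty$. The density of $X-L$ is proportional to $(1+t/L)^{k-1}e^{-t}$, so its moments converge to those of a standard exponential variable. Moreover, $0\le\ln X-\ln L\le(X-L)/L$. Hence $\bF\to\mathrm{diag}(0,1)$. The matrix $\bF_0^{-1}\mathrm{diag}(0,1)$ has eigenvalues $0$ and $\kappa(k)$.

The derivative of $1/\kappa=k-1/\psi'$ has the sign of $W=(\psi')^2+\psi''$. The recurrence for $\psi$ and Equation~\ref{eq:trigamma} give
\[
W(k)-W(k+1)=\frac2{k^2}\Big(\psi'(k)-\frac1k-\frac1{2k^2}\Big)>0.
\]
As $W(k)\to0$, we recover the known inequality $W>0$, so $\kappa$ decreases. The stated values follow from $\psi'(1)=\pi^2/6$ and $\psi'(k)=1/k+1/(2k^2)+O(k^{-3})$.

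(iii) We use the tilting argument of~\cite{fmw}. Under the law tilted by $e^{tX}$, the variable $(1-t)X$ is as in Lemma~\ref{lem:var} with shape $k$. Under the law tilted by $e^{tV}$, it is as in the lemma with shape $(1-t)k$, and $(1-t)V$ takes the role of $V$ up to an additive constant. The second derivatives of the two logarithmic moment generating functions are variances under these laws. They are thus at most $\max(k,1)\phi''(t)$ and $\phi''(t)$, where $\phi''(t)=(1-t)^{-2}$. Integrating twice from $0$ proves the claim.\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:kl}]
Join the natural parameters $(k,-1/s)$ and $(k',-1/s')$ by a segment with difference vector $\Delta$. Taylor's formula for the log-normalizer shows that the divergence is $\int_0^1(1-t)\Delta^\top\Sigma_t\Delta\,dt$, where $\Sigma_t$ is the covariance of $(\ln x,x)$ at position $t$ on the segment. This covariance arises from $\bF$ by a diagonal rescaling that does not depend on $J$. All shapes on the segment are at least $k_0$, so Theorem~\ref{thm:main}(ii) compares the integrands.

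For optimality, fix $J$ and $k=k_0$, and let $\Delta\to0$ along a direction that maximizes the ratio of the two quadratic forms. Choose its sign so that $k'\ge k_0$. The ratio of the divergences tends to the largest eigenvalue of $\bF_0^{-1}\bF$, whose supremum over $J$ is $\kappa(k_0)$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bayes}}
We use two facts on interpolation at the $r+1$ Chebyshev points of $[-D,D]$~\cite[Theorems 8.2 and 15.2]{trefethen}. First, let a function be holomorphic and bounded by $L$ inside the ellipse $\{\frac D2(\zeta+\zeta^{-1}):|\zeta|=\varrho\}$, where $\varrho>1$. Then its interpolation error is at most $4L\varrho^{-r}/(\varrho-1)$. Second, the interpolation operator has norm at most $1+\frac2\pi\ln(r+1)$ in the supremum norm.

\begin{proof}[Theorem~\ref{thm:bayes}(i)]
Constants $C,C_1,C_2$ depend only on $D$ and $\bar k$, and $C$ may change between occurrences. In Steps 1 and 2 we fix one observation and omit its index. For $(\xi,\eta)\in[-D,D]^2$, let $G_j^{\xi,\eta}$ and $\E_{\xi,\eta}$ denote the score and the expectation at shape $k^*e^\xi$ and scale $s^*e^\eta$. Put $\Xi=1+|G_1^*|+|G_2^*|$.

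\emph{Step 1: real parameters.} Let $t_0=1/(4\sqrt{\bar k})$. The series $\phi(t)=\sum_{j\ge2}t^j/j$ shows that $\bar k\phi(\pm2t_0)\le\phi(1/2)$. Since $|G_j|\le|G_2|+|G_2-G_1|$, convexity of $\cosh$ and Theorem~\ref{thm:main}(iii) give
\begin{equation}\label{eq:cosh}
\E_{\xi,\eta}\cosh(t_0G_j^{\xi,\eta})\le e^{\phi(1/2)}=2e^{-1/2}<\tfrac54\qquad(j=1,2).
\end{equation}
The scores at different parameters are related by
\[
G_1^{\xi,\eta}=e^\xi(G_1^*-\E_{\xi,\eta}G_1^*),\qquad G_2^{\xi,\eta}=e^{-\eta}(G_2^*-\E_{\xi,\eta}G_2^*).
\]
The partial derivatives of $\E_{\xi,\eta}G_j^*$ are the covariances $\Cov_{\xi,\eta}(G_j^*,G_l^{\xi,\eta})$, which are bounded by $C$ by Lemma~\ref{lem:var}. As $\E_{0,0}G_j^*=0$, we get $|\E_{\xi,\eta}G_j^*|\le C$. It follows that $|G_j^{\xi,\eta}|\le C\Xi$. These scores are the partial derivatives of $\ell$, so $|\ell(\xi,\eta)|\le C\Xi$ as well. Conversely, $\Xi\le C(1+|G_1^{\xi,\eta}|+|G_2^{\xi,\eta}|)$. Equation~\ref{eq:cosh} bounds the mean of $\exp(t_0|G_j^{\xi,\eta}|)$ by $5/2$, so convexity of the exponential yields
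\begin{equation}\label{eq:Xi}
\E_{\xi,\eta}\exp(\Xi/C_1)\le e\qquad\text{for all }(\xi,\eta)\in[-D,D]^2.
\end{equation}

\emph{Step 2: complex parameters.} Changing one argument of $\ell$ at $(\xi,\eta)$ by a real number $z$ changes its value by
\begin{equation}\label{eq:cont}
tG-\ln\E_{\xi,\eta}e^{tG}.
\end{equation}
Here, $(t,G)=(e^z-1,G_1^{\xi,\eta})$ for the first argument and $(t,G)=(1-e^{-z},G_2^{\xi,\eta})$ for the second. Now let $z$ be complex with $|z|<h=1/(5\sqrt{\bar k})$. Then $|t|\le(e^{1/5}-1)/\sqrt{\bar k}<t_0$. Because $G$ is centered, Equation~\ref{eq:cosh} gives
\[
|\E e^{tG}-1|\le\E\big[e^{|tG|}-1-|tG|\big]\le2\,\E[\cosh|tG|-1]<\tfrac12.
\]
So Expression~\ref{eq:cont} is holomorphic for $|z|<h$ and bounded by $|G|+\ln2$. These continuations agree where their discs overlap. With either argument fixed in $[-D,D]$, the function $\ell$ is therefore holomorphic and bounded by $C\Xi$ at distance less than $h$ from $[-D,D]$ in the other argument.

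This region contains the interior of the ellipse with $\varrho=1+h/D$. Indeed, for $|\zeta|\ge1$ the point $\frac D2(\zeta+\zeta^{-1})$ is within $D(|\zeta|-1)$ of $D\cos(\arg\zeta)$. Let $\Pi_\xi$ and $\Pi_\eta$ be the interpolation operators in the two arguments. From $\ell-P=(\ell-\Pi_\xi\ell)+\Pi_\xi(\ell-\Pi_\eta\ell)$ we obtain
\begin{equation}\label{eq:approx}
\sup_{[-D,D]^2}|\ell-P|\le\delta\,\Xi,\qquad\delta=C_2\ln(r+2)\varrho^{-r}.
\end{equation}

\emph{Step 3: the classifier.} Put $\tilde\balpha_{y,c}=\balpha_{y,c}-\balpha_c^*$ and $\tilde\bbeta_{y,c}=\bbeta_{y,c}-\bbeta_c^*$, and define
\[
f_y=\ln p(y)+\sum_uK_u\ln\pi_{y,u}+\sum_{c,j,l}\big\langle\Phi_{c,jl},\,\tilde\balpha_{y,c}^{\otimes j}\otimes\tilde\bbeta_{y,c}^{\otimes l}\big\rangle.
\]
This is affine in $\Phi_r$, because $K_u/\pi_u^*$ is an entry of $\bg$. The last sum equals $\sum_iP_i(\tilde\balpha_{y,c_i}^\top\bw_i,\tilde\bbeta_{y,c_i}^\top\bw_i)$. Let $p_y$ be the posterior probability of $y$ and $U=\sum_{i=1}^n\Xi_i$. By Equation~\ref{eq:approx}, $f_y$ is within $\delta U$ of $\ln p_y$, up to a term that is common to all readers.

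Let $\hat y$ maximize $f_y$, let $y^*$ maximize $p_y$, and put $q=1-p_{y^*}$. Then $p_{y^*}\le e^{2\delta U}p_{\hat y}$. If $\hat y\ne y^*$, we also have $p_{\hat y}\le q$. In either case,
\[
1-p_{\hat y}=q+p_{y^*}-p_{\hat y}\le e^{2\delta U}q.
\]
Applying Equation~\ref{eq:Xi} conditionally to each of the at most $N$ observations gives $\E e^{U/C_1}\le e^N$ for every reader and text. Set $\varepsilon_r=2C_1\delta$. By H\"older's inequality and $0\le q\le1$,
\[
\err\le\E[e^{\varepsilon_rU/C_1}q]\le\big(\E e^{U/C_1}\big)^{\varepsilon_r}\big(\E q^{1/(1-\varepsilon_r)}\big)^{1-\varepsilon_r}\le e^{N\varepsilon_r}(\err^*)^{1-\varepsilon_r}.
\]
The additive bound is trivial if $N\varepsilon_r>1$. Otherwise it follows from $(\err^*)^{1-\varepsilon_r}\le\err^*+\varepsilon_r$ and $e^{N\varepsilon_r}\le1+2N\varepsilon_r$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:bayes}(ii)]
Constants now depend only on $D$.

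\emph{Step 1: the example.} Let $\btheta^*$ have uniform $\bpi$ and all weights zero. For $z\in[-1,1]$, the text $\bX_z$ is read for one saccade and the fixation that follows. The next word has features $(1,z)$ and amplitude window $[1,2]$. All other words have features $(1,0)$, and durations are untruncated. Both readers agree with $\btheta^*$ except in the following parameters of type $3$. Reader $0$ has duration shape $e^{-D}$. Reader $1$ has amplitude scale $e^D$ and duration shape $e^{Dz/2}$. For a saccade of type $3$ with amplitude $a$ and duration $d$, the log-likelihood ratio is
\[
h_z(a,d)=(1-e^{-D})a+(e^{Dz/2}-e^{-D})\ln d-H(z)+\text{const},\qquad H(z)=\ln\Gamma(e^{Dz/2}).
\]
It lies in the span $\mathcal V$ of $1,a,\ln a,d,\ln d$, which we equip with the Euclidean norm of the coefficients.

Take any linear classifier on $\Phi_r$. For type $3$ on $\bX_z$, the decision value of reader $1$ minus that of reader $0$ is a function $f_z\in\mathcal V$. Its coefficient of $a$ does not depend on $z$. Its constant coefficient is a polynomial in $z$ of degree at most $2r$, since $z$ enters the features only through powers of the vector $(1,z)$. Suppose that the excess error is at most $\varepsilon$ on every $\bX_z$. We may assume that $\varepsilon$ is below a small constant.

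\emph{Step 2: a good classifier approximates $H$.} The arcs $\gamma_z=\{h_z=0,\ 5/4\le a\le7/4\}$ lie in a compact part of the interior of one compact rectangle in $[1,2]\times(0,\infty)$. On this rectangle, the densities of the readers satisfy $|p_1-p_0|\ge|h_z|/C$, and every $f\in\mathcal V$ is $C\|f\|$-Lipschitz. The excess error is half the integral of $|p_1-p_0|$ over the set on which the classifier disagrees with the Bayes classifier. For small $\varepsilon$, the decision cannot be constant on the rectangle, so $f_z\ne0$.

Suppose that $|f_z|=\delta\|f_z\|>0$ at a point of $\gamma_z$. Then $f_z$ has constant sign on a disc of radius $\delta/C$ around this point. Recall that $h_z$ vanishes at the center and that $\partial_ah_z=1-e^{-D}$. The disc therefore contains a smaller disc, still with radius of order $\delta$, on which $h_z$ has the opposite sign and $|h_z|$ is at least of order $\delta$. Hence $\varepsilon\ge\delta^3/C$, that is,
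\[
\max_{\gamma_z}|f_z|\le C\varepsilon^{1/3}\|f_z\|.
\]
Choose $\lambda$ so that $f_z-\lambda h_z$ has no term in $a$. This number does not depend on $z$. On $\gamma_z$, $\ln d$ is a nonconstant affine function of $a$, so $1,\ln a,d,\ln d$ are linearly independent there. By compactness, all $f$ in their span satisfy $\|f\|\le C\max_{\gamma_z}|f|$, uniformly in $z$. Thus $\|f_z-\lambda h_z\|\le C\varepsilon^{1/3}\|f_z\|$. For small $\varepsilon$, this implies $0<\|f_z\|\le C|\lambda|$, and so $\|f_z/\lambda-h_z\|\le C\varepsilon^{1/3}$. Comparing constant coefficients, we find a polynomial of degree at most $2r$ within $C\varepsilon^{1/3}$ of $H$ on $[-1,1]$.

\emph{Step 3: polynomials approximate $H$ only geometrically.} We follow the classical method of reading coefficients from singularities. Substitute $z=(\zeta+\zeta^{-1})/2$ and define $\rho>1$ by $D(\rho-\rho^{-1})/4=\pi$. For $1\le|\zeta|\le\rho$, we have $|\mathrm{Im}(Dz/2)|\le\pi$, with equality only at $\zeta=\pm i\rho$. At these two points, $e^{Dz/2}=-1$ and $\Gamma(e^{Dz/2})$ has simple poles. So $(1+\zeta^2/\rho^2)\,\Gamma(e^{Dz/2})$ is holomorphic and zero-free on $1\le|\zeta|\le\rho_1$ for some $\rho_1>\rho$. Its logarithm $H+\ln(1+\zeta^2/\rho^2)$ is single-valued on the unit circle and hence extends to this annulus. On the unit circle, the coefficient of $\zeta^{2j}$ in $H$ is therefore
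\[
(-1)^j\rho^{-2j}/j+O(\rho_1^{-2j}).
\]
For $j=r+1$, this coefficient vanishes for every polynomial in $z$ of degree at most $2r$. It follows that $C\varepsilon^{1/3}\ge\rho^{-2r-2}/(2r+2)$ for large $r$, which proves the claim.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}
\begin{proof}
(i) Suppose that $(\balpha,\bbeta)$ and $(\balpha',\bbeta')$ give the same mean score. Write $k,k'$ for their shapes and $\mu,\mu'$ for their means, all as functions of $\bw$, so that $\ln\mu=(\balpha+\bbeta)^\top\bw$. The entries belonging to $G_2^*$ give $\E_\nu[(\mu-\mu')\bw/s^*]=0$. Taking the inner product with $\balpha+\bbeta-\balpha'-\bbeta'$ yields
\[
\E_\nu[(\mu-\mu')(\ln\mu-\ln\mu')/s^*]=0.
\]
Hence $\mu=\mu'$ on the support of $\nu$. Next, $\E[\ln x\mid\bw]=\ln\mu+\chi(k)$, where $\chi(k)=\psi(k)-\ln k$ is strictly increasing by Equation~\ref{eq:trigamma}. The inner product of the entries belonging to $G_1^*$ with $\balpha-\balpha'$ now gives
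\[
\E_\nu[k^*(\chi(k)-\chi(k'))(\ln k-\ln k')]=0.
\]
So $k=k'$ on the support as well. Since the feature vectors span $\R^M$, the parameters coincide.

(ii) Use features $\bw=(1,z)$ with $z\in[0,1]$. Reader $0$ has parameter $\btheta^*$. Reader $1$ has shape $k^*e^D$ and scale $s^*e^{-D(1+z)/2}$. On every window, their log-likelihood ratio is, up to a constant,
\[
(e^D-1)k^*\ln x-(e^{D(1+z)/2}-1)x/s^*.
\]
It increases strictly up to $x_z=k^*s^*(e^D-1)/(e^{D(1+z)/2}-1)$ and then decreases strictly. In particular, the laws differ in every context.

Interpolation is linear, and $\ell(\xi,\eta)$ depends on $x$ only through $(e^\xi-1)k^*\ln x-(e^{-\eta}-1)x/s^*$. So $b_{jl}$ does not depend on $x$ when $j,l\ge1$. The contribution of one observation to any entry of $\Phi_r$ is therefore a function of the context plus
\[
f_z(x)=P(z)k^*\ln x-Q(z)x/s^*,
\]
with polynomials $P,Q$ of degree at most $r$. For each $z$ and each compact window $J$, let $L_{z,J}(P,Q)$ be the mean of $f_z$ under reader $1$ minus its mean under reader $0$. This is a linear functional on a space of dimension $2r+2$. It suffices to show that $0$ is in the convex hull of these functionals, since the weights of a finite convex combination then define $\nu$.

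Otherwise, separation in finite dimension gives $(P,Q)\ne(0,0)$ with $L_{z,J}(P,Q)\ge0$ for all $z$ and $J$. Now $L_{z,J}(P,Q)$ is the covariance, under reader $0$, of $f_z$ and the likelihood ratio. If $f_z'(x_z)>0$, take a short window just to the right of $x_z$. There, $f_z$ increases strictly and the likelihood ratio decreases strictly, so the covariance is negative. If $f_z'(x_z)<0$, a short window just to the left has the same effect. Thus $f_z'(x_z)=0$, which means that
\[
P(z)\big(e^{D(1+z)/2}-1\big)=Q(z)(e^D-1)\qquad\text{for all }z\in[0,1].
\]
Since $e^{Dz/2}$ is not a rational function, $P=Q=0$, a contradiction.

For the final statement, let the readers differ only in the amplitude channel of type $3$, and let each line be read for one saccade. Draw the features of the starting word and the window of the next word from $\nu$, and fix all other word features. The entries of $\Phi_r$ outside this channel have the same law for both readers, so the two means of $\Phi_r$ agree. The laws of a line are distinct, so $\err^*$ decays exponentially by the Chernoff bound.

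The difference of the two decision values on a line has finite variance and the same mean under both readers. If this mean is nonzero, the averaged rule returns the same reader in both cases with probability tending to one. If it is zero and the difference is not almost surely zero, the central limit theorem gives each decision limiting probability $1/2$ under each reader. If the difference vanishes almost surely under one reader, it does so under both, because the laws are equivalent, and the decision is constant. In all cases, $\err\to1/2$.\qed
\end{proof}

\end{document}
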